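# Strong stationarity for nonsmooth coupled systems without a dense range condition: application to elasto-viscoplasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control, without control constraints, of a nonsmooth ODE in Banach space coupled with a smooth equation. Strong stationarity is known for this problem if a partial derivative of the coupling has dense range and the adjoint system is solvable. We show that the second hypothesis is automatically fulfilled. We replace the first by a strictly weaker one, which asks that oscillations within the range convexify the graph of the directional derivative of the nonsmooth map. The new condition is sharp in the following sense: if it fails for given time-independent data, then appending one scalar equation produces a problem with a B-stationary point that is not strongly stationary. As an application, we prove strong stationarity for elasto-viscoplasticity with the load as the only control, where the dense range condition is violated. This covers the von Mises law with arbitrary elasticity tensors, and all Lipschitz continuous, directionally differentiable, pressure-insensitive flow rules in two and three dimensions. In three dimensions the latter result needs a nondegeneracy condition on the elasticity tensor, which isotropic materials satisfy.

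**Key words.** nonsmooth optimal control, coupled systems, strong stationarity, constraint qualification, relaxation, elasto-viscoplasticity

**AMS subject classifications.** 49K27, 49J52, 49J45, 74C10

## 1. Introduction

The subject of this paper is the optimal control problem

$$
\min_{\ell\in\mathcal V}\ J(y,u,\ell)\quad\text{s.t.}\quad \dot y=f(\Phi(y,u)),\quad y(0)=0,\quad \Psi(y,u)=\ell\quad\text{in }(0,T). \tag{P}
$$

The mappings $J$, $\Phi$, $\Psi$ are differentiable, whereas $f$ is only Lipschitz continuous and directionally differentiable; see Assumptions 2.1 and 2.2. At a local minimizer, all directional derivatives of the reduced objective are nonnegative (B-stationarity). We ask when this primal condition is equivalent to the strong stationarity system, which consists of adjoint equations and a sign condition at the kinks of $f$.

Known answers rest on surjectivity. In finite dimensions one uses a linear independence condition [16], and its counterpart for the control of ODEs is found in [10]. In function spaces, the approach goes back to Mignot [15] and was adapted to nonsmooth parabolic equations by Meyer and Susu [14]. We refer to [5] for a rate-independent evolution, to [9] for a stationary fluid model, and to [7] for a recent qualification condition of observability type.

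The work closest to ours is that of Betz, who proved strong stationarity for (P) in [2, Thm. 2.11] under two hypotheses on the local minimizer $\bar\ell$ with state $(\bar y,\bar u)$:

- **(H1)** $\partial_u\Phi(\bar y,\bar u)$ has dense range [2, Assump. 2.6].
- **(H2)** The adjoint equation for $u$ has a solution $\lambda$ [2, Assump. 2.9].

The extension to history-dependent systems in [3] keeps both. In the application in [2], (H2) is checked by a separate regularization argument. Hypothesis (H1) excludes elasto-viscoplasticity, because symmetric gradients are not dense in $L^2$. For this reason, [2, Rem. 4.10] passes to a modified model in which a control acts directly in the flow rule. An additional control of this kind is also used for static plasticity in [11].

Our results are as follows. In section 2 we prove that (H2) holds at every B-stationary point (Corollary 2.11). We then establish strong stationarity when the range of $\partial_u\Phi$ merely *convexifies* the directional derivative of $f$ (Theorem 2.12). This contains [2, Thm. 2.11]. The new condition is not a surjectivity condition: it can hold with a single scalar control and infinitely many nonsmooth directions.

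In section 3 we show that the condition cannot be weakened as a condition on $f'$ and $\partial_u\Phi$ alone. For time-independent data, it is equivalent to the implication "B-stationary $\Rightarrow$ strongly stationary" for all objectives and all extensions of the system by one scalar equation of a specified form (Theorem 3.1).

Section 4 treats the unmodified elasto-viscoplastic model of [2, Rem. 4.10]. Theorem 4.4 gives strong stationarity, including the pointwise sign condition, with the load as the only control. It applies to the von Mises law with any elasticity tensor. It also applies to Tresca and polyhedral yield sets, provided that in three dimensions the elasticity tensor satisfies the eigenvalue condition in Assumption 4.2(A).

We borrow the reduction in Lemma 2.9 from [2, 14]. The other tools are classical: chattering, as in the Filippov–Ważewski relaxation theorem [1], exact penalization [6], and simple laminates [8, 12]. The convexifying effect of oscillations on pointwise constraints in Lebesgue spaces is studied in [13]. Our contribution is to identify, with these tools, the condition that replaces surjectivity.

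**Notation.** All spaces are real, reflexive spaces are identified with their biduals, and $\langle\cdot,\cdot\rangle$ denotes any dual pairing. The spaces $H^1_0(0,T;X)$ and $H^1_T(0,T;X)$ consist of the functions in $H^1(0,T;X)$ that vanish at $0$ and at $T$, respectively. We write $\chi_M$ for a characteristic function and $\operatorname{Rg}$ for the range of an operator. Nemytskii operators carry the same symbol as the underlying map.

## 2. Strong stationarity under a convexification condition

We first fix the setting and introduce the constraint qualification. We then relax the linearized state equation and obtain the multipliers by separation.

**Assumption 2.1.**

1. $Y$ and $U$ are reflexive Banach spaces. We set $\mathcal Y:=L^2(0,T;Y)$ and $\mathcal U:=L^2(0,T;U)$, so that $\mathcal Y^*=L^2(0,T;Y^*)$ and $\mathcal U^*=L^2(0,T;U^*)$. The Banach space $\mathcal V$ is continuously and densely embedded in $\mathcal U^*$.
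2. $\Phi:\mathcal Y\times\mathcal U\to\mathcal Y^*$ and $\Psi:\mathcal Y\times\mathcal U\to\mathcal U^*$ are Gâteaux differentiable. At every point, $\partial_y\Phi$ is causal: it maps functions vanishing on $(0,t)$ to functions vanishing on $(0,t)$. Moreover, $\partial_u\Phi$ is local in time: $(\partial_u\Phi\,v)(t)=B(t)v(t)$ with operators $B(t)\in\mathcal L(U,Y^*)$.
3. $f:Y^*\to Y$ is directionally differentiable and Lipschitz continuous with constant $L$.
4. $J:\mathcal Y\times\mathcal U\times\mathcal V\to\mathbb R$ is Fréchet differentiable.

The setting of [2] is the case where $\mathcal V=L^2(0,T;V)$ and $\Phi,\Psi$ are Nemytskii operators. Assumption 2.1 also admits Volterra operators acting on $y$, as in [3], and controls that are regular in time, as in [4]. The next hypothesis is that of [2, Assump. 2.3].

**Assumption 2.2 (control-to-state map).**

1. For each $\ell\in\mathcal V$, the state system has a unique solution $S(\ell)=(y,u)\in H^1_0(0,T;Y)\times\mathcal U$.
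2. $S:\mathcal V\to\mathcal Y\times\mathcal U$ is directionally differentiable, and $S'(\ell;\delta\ell)$ is the unique solution in $H^1_0(0,T;Y)\times\mathcal U$ of
$$
\dot{\delta y}=f'\big(\Phi(y,u);\Phi'(y,u)(\delta y,\delta u)\big),\qquad \Psi'(y,u)(\delta y,\delta u)=\delta\ell. \tag{2.1}
$$
3. For each $\ell\in\mathcal V$ there is $K>0$ with $\|S'(\ell;\delta\ell)\|_{\mathcal Y\times\mathcal U}\le K\|\delta\ell\|_{\mathcal U^*}$ for all $\delta\ell\in\mathcal V$. If $(\hat y,\hat u)\in H^1_0(0,T;Y)\times\mathcal U$ solves (2.1) with right-hand side $\hat\ell\in\mathcal U^*$, and $\mathcal V\ni\delta\ell_j\to\hat\ell$ in $\mathcal U^*$, then $S'(\ell;\delta\ell_j)\to(\hat y,\hat u)$ in $\mathcal Y\times\mathcal U$.

Both assumptions are in force for the rest of this section. In sections 3 and 4 they are verified by the following lemma, which is proved in Appendix A.

**Lemma 2.3.** *Let Assumptions 2.1.1 and 2.1.3 hold. Let $\Phi$ and $\Psi$ be the Nemytskii operators of continuous affine maps on $Y\times U$, and let $\partial_u\Psi:U\to U^*$ be an isomorphism. Then Assumptions 2.1.2 and 2.2 hold, and $S$ is Lipschitz continuous with respect to the norm of $\mathcal U^*$.*

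We fix $\bar\ell\in\mathcal V$ and put $(\bar y,\bar u):=S(\bar\ell)$. All derivatives of $J$, $\Phi$, $\Psi$ are taken at this point. We abbreviate

$$
\bar z:=\Phi(\bar y,\bar u),\qquad A:=\partial_y\Phi,\qquad B:=\partial_u\Phi,\qquad F(h)(t):=f'(\bar z(t);h(t)).
$$

The map $F:\mathcal Y^*\to\mathcal Y$ is positively homogeneous and $L$-Lipschitz, also pointwise in time. The control $\bar\ell$ is called *B-stationary* if

$$
\partial_{(y,u)}J\,S'(\bar\ell;\delta\ell)+\partial_\ell J\,\delta\ell\ge0\qquad\forall\,\delta\ell\in\mathcal V. \tag{2.2}
$$

By the chain rule, every local minimizer is B-stationary.

**Definition 2.4 (convexifying subspace).** Let $Z,X$ be Banach spaces, let $G:Z\to X$ be Lipschitz continuous and positively homogeneous, and let $E\subset Z$ be a linear subspace. For $h\in Z$, let $G_E(h)$ be the closure in $X$ of the set of all finite sums

$$
\sum_i\theta_i\,G(h+e_i)\quad\text{with}\quad\theta_i\ge0,\quad\sum_i\theta_i=1,\quad e_i\in E,\quad\sum_i\theta_ie_i=0.
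$$

We say that $E$ *convexifies* $G$ if

$$
\tfrac12\big(G(h+k)+G(h-k)\big)\in G_E(h)\qquad\forall\,h,k\in Z.
$$

Thus the average effect of an oscillation in an arbitrary direction $k$ must be reproducible by oscillations within $E$. Note that $G(h)\in G_E(h)$ always holds.

**Lemma 2.5.** *For $\xi\in X^*$ and $\mu\in Z^*$, define*

$$
\pi_{\xi,\mu}(h):=\inf_{e\in E}\big\{\langle\xi,G(h+e)\rangle-\langle\mu,e\rangle\big\}\in[-\infty,\infty).
$$

*The following statements are equivalent:*

- (a) *$E$ convexifies $G$.*
- (b) *$\pi_{\xi,\mu}(h)\le\frac12\langle\xi,G(h+k)+G(h-k)\rangle$ for all $h,k,\xi,\mu$.*
- (c) *$\operatorname{gph}G_E:=\{(h,r):r\in G_E(h)\}$ is a convex cone.*

*Proof.* We have $r\in G_E(h)$ if and only if $(r,0)$ lies in the closed convex hull of $\{(G(h+e),e):e\in E\}$. The "only if" part is clear. For the converse, suppose that $\sum_i\theta_i(G(h+e_i),e_i)$ is close to $(r,0)$. Subtract the small vector $\sum_j\theta_je_j$ from each $e_i$ and use the Lipschitz continuity of $G$. The separation theorem now gives

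$$
r\in G_E(h)\iff\langle\xi,r\rangle\ge\pi_{\xi,\mu}(h)\quad\forall\,(\xi,\mu)\in X^*\times Z^*. \tag{2.3}
$$

Hence (a) and (b) are equivalent. Since $G(h\pm k)\in G_E(h\pm k)$, (c) implies (a).

Assume (b), and write $\pi=\pi_{\xi,\mu}$. For $e\in E$ we have $\pi(h+e)=\pi(h)+\langle\mu,e\rangle$. Given $h_1,h_2\in Z$ and $e_1,e_2\in E$, apply (b) with

$$
h=(h_1+e_1)+(h_2+e_2),\qquad k=(h_1+e_1)-(h_2+e_2).
$$

By positive homogeneity,

$$
\pi(h_1+h_2)+\langle\mu,e_1+e_2\rangle\le\langle\xi,G(h_1+e_1)\rangle+\langle\xi,G(h_2+e_2)\rangle.
$$

Taking infima yields $\pi(h_1+h_2)\le\pi(h_1)+\pi(h_2)$. By (2.3), $\operatorname{gph}G_E$ is closed under addition. It contains the origin and is invariant under positive scaling, so (c) follows. ∎

**Assumption 2.6 (constraint qualification).** The subspace $\operatorname{Rg}B\subset\mathcal Y^*$ convexifies $F:\mathcal Y^*\to\mathcal Y$.

*Remark 2.7.* By definition, $E$ convexifies $G$ whenever

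$$
G(h+k)+G(h-k)\in\overline{\{G(h+e)+G(h-e):e\in E\}}\qquad\forall\,h,k\in Z. \tag{2.4}
$$

(i) Let $N\subset Z$ be a subspace with $G(h+m)=G(h)+G(m)$ for all $h\in Z$ and $m\in N$. Then $G(h+k)+G(h-k)$ does not change when an element of $N$ is added to $k$. So (2.4) holds if $E+N$ is dense in $Z$. The choice $N=\{0\}$ shows that **(H1) implies Assumption 2.6**. The choice $N=Z$ covers linear $F$, for which (H1) may fail.

(ii) No density is needed, not even modulo $N$. Let $G(h)=\|h\|\,x_0$ with $x_0\in X$, and let $E$ contain some $e\ne0$. The function $s\mapsto\|h+se\|+\|h-se\|$ takes every value in $[2\|h\|,\infty)$, in particular the value $\|h+k\|+\|h-k\|$. Hence (2.4) holds even if $\dim E=1$ and $\dim Z=\infty$.

The constraint qualification can be checked at each time separately.

**Lemma 2.8.** *Let $U$ be separable. If $\operatorname{Rg}B(t)$ convexifies $f'(\bar z(t);\cdot):Y^*\to Y$ for a.a. $t$, then Assumption 2.6 holds.*

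*Proof.* We verify Lemma 2.5(b). Let $h,k,\xi\in\mathcal Y^*$ and $\mu\in\mathcal Y$, and let $\{v_j\}$ be dense in $U$. The functions

$$
\gamma_j(t):=\langle\xi(t),f'(\bar z(t);h(t)+B(t)v_j)\rangle-\langle\mu(t),B(t)v_j\rangle
$$

are integrable. The minimum $\min_{j\le m}\gamma_j$ is realized by a simple function with values in $\{v_1,\dots,v_m\}$. Therefore $\pi_{\xi,\mu}(h)\le\int_0^T\min_{j\le m}\gamma_j\,dt$. By hypothesis,

$$
\inf_j\gamma_j(t)\le\tfrac12\langle\xi(t),F(h+k)(t)+F(h-k)(t)\rangle\quad\text{a.e.}
$$

Monotone convergence as $m\to\infty$ completes the proof. ∎

We turn to the linearized equation. Causality gives $\|Ad\|_{L^2(0,t;Y^*)}\le\|A\|\,\|d\|_{L^2(0,t;Y)}$. Consequently, for $d\in C([0,T];Y)$ and $\beta\ge0$,

$$
\|d(t)\|\le\beta+L\int_0^t\|(Ad)(s)\|\,ds\quad\forall\,t\qquad\Longrightarrow\qquad\max_t\|d(t)\|\le c_0\beta, \tag{2.5}
$$

where $c_0:=\sqrt2\exp(L^2\|A\|^2T^2)$. Indeed, the premise gives $\|d(t)\|^2\le2\beta^2+2L^2\|A\|^2T\int_0^t\|d\|^2ds$, and Gronwall's lemma applies. The same estimate shows that a power of the Picard map is a contraction on $C([0,T];Y)$. Hence, for each $v\in\mathcal U$, the equation

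$$
\dot y=F(Ay+Bv) \tag{2.6}
$$

has a unique solution $y_v\in H^1_0(0,T;Y)$.

**Lemma 2.9.** *Let $\bar\ell$ be B-stationary. There is a unique $w\in\mathcal U$ with $\partial_\ell J\,\delta\ell=-\langle\delta\ell,w\rangle$ for all $\delta\ell\in\mathcal V$. With $q:=\partial_yJ-\partial_y\Psi^*w$ and $g:=\partial_uJ-\partial_u\Psi^*w$, we have*

$$
\langle q,y_v\rangle+\langle g,v\rangle\ge0\qquad\forall\,v\in\mathcal U. \tag{2.7}
$$

*Proof.* Test (2.2) with $\pm\delta\ell$ and use Assumption 2.2.3. This gives $|\partial_\ell J\,\delta\ell|\le K\|\partial_{(y,u)}J\|\,\|\delta\ell\|_{\mathcal U^*}$. The existence and uniqueness of $w$ follow from the density of $\mathcal V$ and the reflexivity of $\mathcal U$.

The pair $(y_v,v)$ solves (2.1) with right-hand side $\hat\ell:=\partial_y\Psi\,y_v+\partial_u\Psi\,v$. Choose $\delta\ell_j\in\mathcal V$ converging to $\hat\ell$ in $\mathcal U^*$. By Assumption 2.2.3 we may pass to the limit in (2.2), which gives

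$$
\langle\partial_yJ,y_v\rangle+\langle\partial_uJ,v\rangle-\langle\hat\ell,w\rangle\ge0.
$$

This is (2.7). ∎

The next lemma is the key step. It extends (2.7) to relaxed velocities and replaces the equation by an exact penalty. No constraint qualification is used.

**Lemma 2.10 (relaxation).** *Let $\bar\ell$ be B-stationary and $E:=\operatorname{Rg}B$. There is $c\ge0$ such that*

$$
\langle q,y\rangle+\langle g,v\rangle+c\big(\|\dot y-r\|_{\mathcal Y}+\|h-Ay-Bv\|_{\mathcal Y^*}\big)\ge0 \tag{2.8}
$$

*for all $y\in H^1_0(0,T;Y)$, $v\in\mathcal U$ and $(h,r)\in\operatorname{gph}F_E$.*

*Proof.* By continuity in $r$, we may assume that

$$
r=\sum_{i=1}^m\theta_iF(h+Bv_i),\qquad\sum_i\theta_iBv_i=0,
$$

with convex weights $\theta_i$ and $v_i\in\mathcal U$. Subtracting $\sum_l\theta_lv_l\in\ker B$ from each $v_i$, we may also assume $\sum_i\theta_iv_i=0$.

Divide $(0,T)$ into $j$ equal intervals, and divide each of these into $m$ subintervals of relative lengths $\theta_1,\dots,\theta_m$. Let $\chi_i^j$ be the characteristic function of the union of all $i$th subintervals. For any Banach space $X$ and $\omega\in L^1(0,T;X)$,

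$$
\max_{t\in[0,T]}\Big\|\int_0^t(\chi_i^j-\theta_i)\,\omega\,ds\Big\|_X\to0\quad\text{as }j\to\infty. \tag{2.9}
$$

For $\omega=\chi_{(a,b)}x$, the left-hand side is at most $2T\|x\|/j$. The general case follows by linearity and density.

Put

$$
v^j:=v+\sum_i\chi_i^jv_i,\qquad r^j:=\sum_i\chi_i^jF(h+Bv_i).
$$

By (2.9),

$$
\langle g,v^j\rangle\to\langle g,v\rangle,\qquad o_j:=\max_t\Big\|\int_0^t(r^j-r)\,ds\Big\|_Y\to0.
$$

Since $B$ and $F$ are local in time, $r^j=F(h+Bv^j-Bv)$. The difference $d^j:=y_{v^j}-y$ satisfies

$$
\dot d^j=\big[F(Ay_{v^j}+Bv^j)-F(h+Bv^j-Bv)\big]+(r^j-r)+(r-\dot y).
$$

At a.e. time $t$, the norm of the bracket is at most $L\|(Ad^j)(t)\|+L\|(h-Ay-Bv)(t)\|$. Integration and (2.5) yield

$$
\max_t\|d^j(t)\|\le c_0\Big(o_j+\sqrt T\,\|\dot y-r\|_{\mathcal Y}+L\sqrt T\,\|h-Ay-Bv\|_{\mathcal Y^*}\Big).
$$

By (2.7), $0\le\langle q,y\rangle+\langle q,d^j\rangle+\langle g,v^j\rangle$. Letting $j\to\infty$ gives (2.8) with $c=c_0T\max(1,L)\|q\|_{\mathcal Y^*}$. ∎

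**Corollary 2.11 ((H2) is redundant).** *At every B-stationary point there is $\lambda\in\mathcal Y$ with $-B^*\lambda=\partial_uJ-\partial_u\Psi^*w$.*

*Proof.* Taking $y=0$, $(h,r)=(0,0)$ and $\pm v$ in (2.8) gives $|\langle g,v\rangle|\le c\|Bv\|$. Hence $Bv\mapsto-\langle g,v\rangle$ is a well-defined bounded functional on $\operatorname{Rg}B$. Any Hahn–Banach extension of it to $\mathcal Y^*$ serves as $\lambda$. ∎

Our main result reads as follows.

**Theorem 2.12 (strong stationarity).** *Let $\bar\ell$ be locally optimal for* (P)*, or merely B-stationary, and let Assumption 2.6 hold at $\bar\ell$. Then there exist $\xi\in H^1_T(0,T;Y^*)$, $w\in\mathcal U$ and $\lambda\in\mathcal Y$ such that*

$$
-\dot\xi-\partial_y\Phi^*\lambda+\partial_y\Psi^*w=\partial_yJ\quad\text{in }\mathcal Y^*, \tag{2.10a}
$$

$$
-\partial_u\Phi^*\lambda+\partial_u\Psi^*w=\partial_uJ\quad\text{in }\mathcal U^*, \tag{2.10b}
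$$

$$
\langle\xi(t),f'(\bar z(t);k)\rangle\ge\langle\lambda(t),k\rangle\quad\text{a.e. in }(0,T),\ \text{for each }k\in Y^*, \tag{2.10c}
$$

$$
w+\partial_\ell J=0\quad\text{in }\mathcal V^*. \tag{2.10d}
$$

*The adjoint state $w$ is unique. If* (H1) *holds, then $\xi$ and $\lambda$ are unique as well.*

*Proof.* (1) *Separation.* Take $w,q,g$ from Lemma 2.9, so that (2.10d) holds. By Assumption 2.6 and Lemma 2.5, the set

$$
\mathcal K:=H^1_0(0,T;Y)\times\mathcal U\times\operatorname{gph}F_E,\qquad E=\operatorname{Rg}B,
$$

is a convex cone. For $x=(y,v,h,r)$, define the linear maps

$$
\varphi(x):=\langle q,y\rangle+\langle g,v\rangle,\qquad Mx:=(\dot y-r,\ h-Ay-Bv).
$$

Equip $\mathcal Y\times\mathcal Y^*$ with the sum norm, and set

$$
P(\zeta):=\inf_{x\in\mathcal K}\big\{\varphi(x)+c\|\zeta-Mx\|\big\},\qquad\zeta\in\mathcal Y\times\mathcal Y^*.
$$

Lemma 2.10 gives $P(\zeta)\ge-c\|\zeta\|$, and the choice $x=0$ gives $P(\zeta)\le c\|\zeta\|$. Since $\mathcal K$ is a convex cone, $P$ is sublinear. By the Hahn–Banach theorem, $P$ has a linear minorant. This minorant is bounded, so it is represented by some $(\xi,\lambda)\in\mathcal Y^*\times\mathcal Y$. As $P(Mx)\le\varphi(x)$ on $\mathcal K$, we obtain

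$$
\langle\xi,\dot y-r\rangle+\langle\lambda,h-Ay-Bv\rangle\le\langle q,y\rangle+\langle g,v\rangle\qquad\forall\,(y,v,h,r)\in\mathcal K. \tag{2.11}
$$

(2) *Adjoint equations.* For $(h,r)=(0,0)$, both sides of (2.11) are linear in $(y,v)$, so equality holds. With $y=0$ we get $g=-B^*\lambda$, which is (2.10b). With $v=0$ we get $\langle\xi,\dot y\rangle=\langle q+A^*\lambda,y\rangle$ for all $y\in H^1_0(0,T;Y)$. Since $\dot y\in\mathcal Y$ is arbitrary, Fubini's theorem shows that

$$
\xi(t)=\int_t^T(q+A^*\lambda)(s)\,ds.
$$

Thus $\xi\in H^1_T(0,T;Y^*)$, and (2.10a) holds.

(3) *Sign condition.* With $y=0$, $v=0$ and $r=F(h)$, inequality (2.11) becomes

$$
\langle\xi,F(h)\rangle\ge\langle\lambda,h\rangle\qquad\forall\,h\in\mathcal Y^*. \tag{2.12}
$$

Choosing $h=\chi_Ik$ for measurable sets $I\subset(0,T)$ gives (2.10c).

(4) *Uniqueness.* Equation (2.10d) determines $w$. Under (H1), $B^*$ is injective. Then (2.10b) determines $\lambda$, and (2.10a) determines $\xi$. ∎

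We call $\bar\ell$ *strongly stationary* if (2.10) has a solution $(\xi,w,\lambda)$ in the stated spaces. Conditions (2.10c) and (2.12) are equivalent, because simple functions are dense in $\mathcal Y^*$.

**Theorem 2.13 (equivalence).** *Every strongly stationary control is B-stationary. Under Assumption 2.6, the two notions coincide.*

*Proof.* The first assertion is proved as in [2, Thm. 2.13]. Let $(\delta y,\delta u)=S'(\bar\ell;\delta\ell)$ and $h=A\delta y+B\delta u$. Test (2.10a), (2.10b), (2.10d) with $\delta y$, $\delta u$, $\delta\ell$, integrate by parts, and use (2.1). The left-hand side of (2.2) then equals $\langle\xi,F(h)\rangle-\langle\lambda,h\rangle$, which is nonnegative by (2.12). The second assertion is Theorem 2.12. ∎

*Remark 2.14.* Without (H1), $\lambda$ need not be unique. Take $Y=\mathbb R^2$, $U=\mathbb R$, $f(z)=(|z|,0)$, $\Phi(y,u)=(u,0)$, $\Psi(y,u)=u$ and $J=\int_0^Ty_1\,dt$. Then $\bar\ell=0$ is optimal, and Assumption 2.6 holds by Remark 2.7(ii) and Lemma 2.8. The system (2.10) is solved by $\xi=(T-t,0)$, $w=0$ and any measurable $\lambda=(0,\lambda_2)$ with $|\lambda_2(t)|\le T-t$.

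*Remark 2.15.* As in [2], the proof uses the density of $\mathcal V$ in $\mathcal U^*$ and the absence of control constraints. Both enter through Lemma 2.9.

## 3. Sharpness of the constraint qualification

We now show that Theorem 2.12 has a converse. Let $Y_0$ be a reflexive Banach space and $U_0$ a separable Hilbert space. Let $f_0:Y_0^*\to Y_0$ be Lipschitz continuous and directionally differentiable, and let $z_0\in Y_0^*$ and $B_0\in\mathcal L(U_0,Y_0^*)$. Put $F_0:=f_0'(z_0;\cdot)$. For $h_0\in Y_0^*$, consider the system

$$
\dot y_0=f_0(z_0+y_1h_0+B_0u_0),\qquad\dot y_1=\max(u_1,0),\qquad y(0)=0,\qquad(u_0,u_1)=\ell. \tag{3.1}
$$

It has the form (P) with $Y=Y_0\times\mathbb R$, $U=U^*=U_0\times\mathbb R$, $\mathcal V=\mathcal U$ and

$$
f(z,s)=(f_0(z),\max(s,0)),\qquad\Phi(y,u)=(z_0+y_1h_0+B_0u_0,\ u_1),\qquad\Psi(y,u)=u.
$$

Lemma 2.3 applies, and $\bar z\equiv(z_0,0)$ at $\bar\ell=0$. The appended scalar equation has its own control, so taken by itself it satisfies even (H1).

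**Theorem 3.1 (sharpness).** *The following statements are equivalent:*

- (a) *$\operatorname{Rg}B_0$ convexifies $F_0$.*
- (b) *For every $h_0\in Y_0^*$ and every Fréchet differentiable $J$, B-stationarity of $\bar\ell=0$ for the system* (3.1) *implies strong stationarity.*

*If* (a) *fails, then* (b) *fails for a linear objective. If, in addition, $z_0=0$ and $f_0$ is positively homogeneous, then $\bar\ell=0$ is a global minimizer in this counterexample.*

*Proof.* Assume (a). For product maps and product subspaces, both sides of Lemma 2.5(b) are sums over the two factors. Hence $\operatorname{Rg}B_0\times\mathbb R$ convexifies $(z,s)\mapsto(F_0(z),\max(s,0))$. Lemma 2.8 and Theorem 2.12 give (b).

Assume that (a) fails. By Lemma 2.5, there are $h_0,k,\bar\xi\in Y_0^*$ and $\bar\mu\in Y_0$ such that

$$
\alpha:=\inf_{e\in\operatorname{Rg}B_0}\big\{\langle\bar\xi,F_0(h_0+e)\rangle-\langle\bar\mu,e\rangle\big\}>\beta:=\tfrac12\langle\bar\xi,F_0(h_0+k)+F_0(h_0-k)\rangle.
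$$

In particular, $\alpha$ is finite. By homogeneity, and by continuity at $s=0$,

$$
\langle\bar\xi,F_0(sh_0+e)\rangle-\langle\bar\mu,e\rangle-\alpha s\ge0\qquad\forall\,s\ge0,\ e\in\operatorname{Rg}B_0. \tag{3.2}
$$

We use this $h_0$ in (3.1) and define

$$
J(y,u,\ell):=\int_0^T\langle\bar\xi,y_0\rangle-(T-t)\big(\langle\bar\mu,B_0u_0\rangle+\alpha y_1\big)\,dt.
$$

Every solution of the linearized system at $\bar\ell=0$ satisfies $\delta y_1\ge0$ and $\dot{\delta y}_0=F_0(\delta y_1h_0+B_0\delta u_0)$. After integration by parts, the left-hand side of (2.2) becomes

$$
\int_0^T(T-t)\Big(\langle\bar\xi,F_0(\delta y_1h_0+B_0\delta u_0)\rangle-\langle\bar\mu,B_0\delta u_0\rangle-\alpha\,\delta y_1\Big)dt.
$$

This is nonnegative by (3.2), so $\bar\ell=0$ is B-stationary. If $z_0=0$ and $f_0$ is positively homogeneous, then $S=S'(0;\cdot)$, and the same computation shows global optimality.

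Suppose that $\xi=(\xi_0,\xi_1)$, $w$ and $\lambda=(\lambda_0,\lambda_1)$ solve (2.10). Then $w=0$ by (2.10d), and $\lambda_1=0$ by (2.10b). From (2.10a) we get

$$
\xi_0(t)=(T-t)\bar\xi,\qquad\xi_1(t)=\int_t^T\langle\lambda_0(s),h_0\rangle-\alpha(T-s)\,ds.
$$

Testing (2.10c) with $(0,1)$ gives $\xi_1\ge0$. Testing with $(h_0\pm k,0)$ and adding gives $\langle\lambda_0(s),h_0\rangle\le\beta(T-s)$ a.e. Therefore

$$
\xi_1(t)\le-\tfrac12(\alpha-\beta)(T-t)^2<0\qquad\text{for }t<T,
$$

a contradiction. ∎

*Remark 3.2.* Consider any condition on the pair $(f'(\bar z(t);\cdot),B(t))$, imposed at almost every time, which makes all B-stationary points strongly stationary. Suppose that it is preserved when the scalar equation in (3.1) is appended, as density of the range is. By Theorem 3.1, it implies the hypothesis of Lemma 2.8 whenever $U$ is a separable Hilbert space. We do not claim that Assumption 2.6 is necessary for each individual system.

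*Example 3.3.* Statement (a) fails for $f_0(z)=(\max(z_1,0),\max(z_2,0))$, $z_0=0$ and $B_0u=(u,u)$. Indeed, with $E=\operatorname{Rg}B_0$, the set $(F_0)_E(0)$ lies on the diagonal of $\mathbb R^2$. For $k=(1,0)$, however, $\frac12(F_0(k)+F_0(-k))=(\frac12,0)$. So the constraint qualification cannot simply be omitted from Theorem 2.12.

## 4. Application to elasto-viscoplasticity

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius product $\sigma:\eta$, and let $\mathbb Q_0$ be the subspace of trace-free matrices. We write $\sigma^D$ for the trace-free part of $\sigma$, $I$ for the identity matrix, and $\varepsilon(u)$ for the symmetric gradient. The plastic strain $p$ and the displacement $u$ are driven by the load $\ell$:

$$
\min_{\ell\in\mathcal V}J(p,u,\ell)\quad\text{s.t.}\quad
\begin{cases}
\dot p=\mathsf f\big(\cdot,\ \mathbb C(\varepsilon(u)-p)-\kappa p\big),\quad p(0)=0,\\
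-\operatorname{div}\mathbb C(\varepsilon(u)-p)=\ell.
\end{cases} \tag{Q}
$$

**Assumption 4.1.**

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, and $\Gamma_D\subset\partial\Omega$ has positive surface measure. We set $Y=Y^*=L^2(\Omega;\mathbb S)$, $U=\{v\in H^1(\Omega;\mathbb R^n):v|_{\Gamma_D}=0\}$ and $\langle-\operatorname{div}\sigma,v\rangle:=\int_\Omega\sigma:\varepsilon(v)\,dx$.
2. $\mathbb C\in L^\infty(\Omega;\mathcal L(\mathbb S))$ is symmetric and uniformly positive definite, and $\kappa\ge0$.
3. $\mathsf f:\Omega\times\mathbb S\to\mathbb S$ is measurable in $x$, with $\mathsf f(x,0)=0$. It is $L$-Lipschitz and directionally differentiable in its second argument.
4. $\mathcal V$ and $J$ are as in Assumption 2.1.

**Assumption 4.2.** One of the following conditions holds.

- **(A)** The flow rule is pressure-insensitive, that is, $\mathsf f(x,\sigma+sI)=\mathsf f(x,\sigma)$ for all $s\in\mathbb R$. If $n=3$, the middle eigenvalue of $\mathbb C(x)^{-1}I$ is nonzero for a.a. $x$.
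- **(B)** For a.a. $x$ and all $\sigma$, there are $\mathsf L\in\mathcal L(\mathbb S)$ and $M,N\in\mathbb S$ such that $\mathsf f'(x,\sigma;m)=\mathsf Lm+\max(N:m,0)M$ for all $m\in\mathbb S$.

For isotropic elasticity, $\mathbb C^{-1}I$ is a positive multiple of $I$, so the eigenvalue condition in (A) holds.

The model [2, (4.33)] has a viscosity $\delta>0$. Let its dissipation density be the support function of a closed convex yield set $K\subset\mathbb Q_0$ containing $0$. By [2, Lem. 3.3], the model is then the state system of (Q) with

$$
\mathsf f(\sigma)=\tfrac1\delta\big(\sigma^D-P_K\sigma^D\big), \tag{4.1}
$$

where $P_K$ is the metric projection. This law is Lipschitz continuous and pressure-insensitive. It is directionally differentiable if $K$ is semialgebraic, since the difference quotients are then bounded semialgebraic functions of the step size. This includes the von Mises, Hill and Tresca sets and all polytopes.

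Problem (Q) has the form (P), with $f$ the Nemytskii operator of $\mathsf f$ and

$$
\Phi(p,u)=\mathbb C\varepsilon(u)-\mathbb Cp-\kappa p,\qquad\Psi(p,u)=-\operatorname{div}\mathbb C(\varepsilon(u)-p).
$$

By dominated convergence, $f$ is directionally differentiable, and its derivative is computed pointwise. By Korn's inequality and the Lax–Milgram lemma, $\partial_u\Psi$ is an isomorphism. Hence Lemma 2.3 applies. The range $\mathbb C\varepsilon(U)$ of $B(t)$ is a closed proper subspace of $Y$, so (H1) fails. Nevertheless, we have the following.

**Lemma 4.3.** *Under Assumptions 4.1 and 4.2, $\mathbb C\varepsilon(U)$ convexifies $f'(z;\cdot)$ for every $z\in Y$.*

*Proof.* We verify (2.4). Fix $h,k\in Y$ and define

$$
\Theta(x,m):=\mathsf f'(x,z(x);h(x)+m)+\mathsf f'(x,z(x);h(x)-m).
$$

This function is measurable in $x$, and it is even and $2L$-Lipschitz in $m$. We have to show that $\Theta(k)$ lies in the closure of $\Theta(\mathbb C\varepsilon(U))$ in $Y$. Let

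$$
\Lambda:=\{a\odot\nu:a,\nu\in\mathbb R^n,\ |\nu|=1\},\qquad a\odot\nu:=\tfrac12(a\otimes\nu+\nu\otimes a).
$$

(1) *For a.a. $x$ there is $H\in\Lambda$ with $\Theta(x,\mathbb C(x)H)=\Theta(x,k(x))$.* We suppress $x$ in this step. A symmetric matrix with at most one positive and at most one negative eigenvalue, counted with multiplicity, has the form

$$
b\otimes b-b'\otimes b'=(b+b')\odot(b-b').
$$

It therefore belongs to $\Lambda$; cf. [12].

In case (A), put $R:=\mathbb C^{-1}I$ and $H_s:=\mathbb C^{-1}k+sR$. Then $\mathbb CH_s=k+sI$, so $\Theta(\mathbb CH_s)=\Theta(k)$ for every $s$. It suffices to find $s$ with $H_s\in\Lambda$.

- If $n=2$, then $\operatorname{tr}R=I:\mathbb C^{-1}I>0$, and we choose $s$ with $\operatorname{tr}H_s=0$.
- If $n=3$, the middle eigenvalue $\mu_2$ is continuous and satisfies $\mu_2(sH)=s\mu_2(H)$ for all real $s$. Hence $\mu_2(H_s)/s\to\mu_2(R)\ne0$ as $s\to\pm\infty$. So $\mu_2(H_s)$ changes sign and vanishes for some $s$.

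In both cases $H_s\in\Lambda$.

In case (B), $\Theta(m)$ depends on $m$ only through $N:m$. If $N=0$, take $H=0$. Otherwise, choose a unit vector $\nu$ with $(\mathbb CN)\nu\ne0$, and then $a$ with $a\cdot(\mathbb CN)\nu=N:k$. The matrix $H=a\odot\nu$ satisfies $N:\mathbb CH=N:k$.

(2) *Localization.* Let $\rho>0$, and let $\{H_i=a_i\odot\nu_i\}_{i\in\mathbb N}$ be dense in $\Lambda$, with $|\nu_i|=1$. By step (1), for a.a. $x$ there is a smallest index $i$ with

$$
|\Theta(x,\mathbb C(x)H_i)-\Theta(x,k(x))|<\rho.
$$

This defines disjoint measurable sets $\Omega_i$ that cover $\Omega$ up to a null set. Choose finitely many compact sets $K_i\subset\Omega_i$ such that the $L^2$-norm of $k$ outside their union is at most $\rho$. Then $k_\rho:=\sum_i\chi_{K_i}\mathbb CH_i$ satisfies

$$
\|\Theta(k_\rho)-\Theta(k)\|_Y\le(|\Omega|^{1/2}+2L)\rho.
$$

Since the $K_i$ are compact and disjoint, there are $\zeta_i\in C_c^\infty(\Omega)$ with disjoint supports such that $\tilde k:=\sum_i\zeta_i\mathbb CH_i$ satisfies $\|\tilde k-k_\rho\|_Y\le\rho$.

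(3) *Lamination.* Let $\psi(s):=\operatorname{dist}(s,\mathbb Z)$, so that $\psi'=\pm1$ a.e. The functions

$$
v_j(x):=\frac1j\sum_i\zeta_i(x)\,\psi(j\,\nu_i\cdot x)\,a_i
$$

belong to $U$ and satisfy

$$
\mathbb C\varepsilon(v_j)=\sum_i\psi'(j\,\nu_i\cdot x)\,\zeta_i\,\mathbb CH_i+O(1/j)\quad\text{in }L^\infty(\Omega;\mathbb S).
$$

At almost every point, the sum equals $\tilde k(x)$ or $-\tilde k(x)$. Since $\Theta$ is even, $\Theta(\mathbb C\varepsilon(v_j))\to\Theta(\tilde k)$ in $Y$. Finally, $\|\Theta(\tilde k)-\Theta(k)\|_Y\le(|\Omega|^{1/2}+4L)\rho$, and $\rho$ was arbitrary. ∎

**Theorem 4.4 (strong stationarity for elasto-viscoplasticity).** *Let Assumptions 4.1 and 4.2 hold. Let $\bar\ell\in\mathcal V$ have the states $(\bar p,\bar u)$, and put $\bar z:=\mathbb C(\varepsilon(\bar u)-\bar p)-\kappa\bar p$. Then $\bar\ell$ is B-stationary for* (Q) *if and only if there exist $\xi\in H^1_T(0,T;Y)$, $w\in\mathcal U$ and $\lambda\in\mathcal Y$ with*

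$$
-\dot\xi-\mathbb C(\varepsilon(w)-\lambda)+\kappa\lambda=\partial_pJ, \tag{4.2a}
$$

$$
-\operatorname{div}\mathbb C(\varepsilon(w)-\lambda)=\partial_uJ, \tag{4.2b}
$$

$$
\xi(t,x):\mathsf f'(x,\bar z(t,x);m)\ge\lambda(t,x):m\quad\forall\,m\in\mathbb S,\ \text{a.e. in }(0,T)\times\Omega, \tag{4.2c}
$$

$$
w+\partial_\ell J=0. \tag{4.2d}
$$

*In particular,* (4.2) *holds at every local minimizer.*

*Proof.* By Lemmas 4.3 and 2.8, Assumption 2.6 holds at every control, so Theorem 2.13 applies. The adjoint operators are

$$
\begin{aligned}
\partial_p\Phi^*\lambda&=-\mathbb C\lambda-\kappa\lambda,&\partial_u\Phi^*\lambda&=-\operatorname{div}\mathbb C\lambda,\\
\partial_p\Psi^*w&=-\mathbb C\varepsilon(w),&\partial_u\Psi^*w&=-\operatorname{div}\mathbb C\varepsilon(w).
\end{aligned}
$$

Thus (2.10a), (2.10b), (2.10d) become (4.2a), (4.2b), (4.2d). Next, test (2.12) with $\chi_Qm$, where $Q\subset(0,T)\times\Omega$ is measurable and $m$ runs through a countable dense subset of $\mathbb S$. By continuity in $m$, this gives (4.2c). Conversely, (4.2c) gives (2.12) by integration. ∎

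For the most common flow rule, the system is fully explicit.

**Corollary 4.5 (von Mises law).** *Let Assumption 4.1 hold, with $\mathsf f$ given by* (4.1) *and $K=\{\sigma\in\mathbb Q_0:|\sigma|\le\sigma_0\}$, $\sigma_0>0$. Then Theorem 4.4 applies without further conditions on $\mathbb C$. With $N:=\bar z^D/|\bar z^D|$ and $\vartheta:=\sigma_0/|\bar z^D|$, condition* (4.2c) *is equivalent to*

$$
\begin{cases}
\lambda=0&\text{a.e. where }|\bar z^D|<\sigma_0,\\[2pt]
\lambda=\gamma N\ \text{ with }\ 0\le\gamma\le\frac1\delta\,N:\xi&\text{a.e. where }|\bar z^D|=\sigma_0,\\[2pt]
\lambda=\frac1\delta\big((1-\vartheta)\xi^D+\vartheta(N:\xi)N\big)&\text{a.e. where }|\bar z^D|>\sigma_0.
\end{cases}
$$

*In particular, $\bar z^D:\xi\ge0$ a.e. on the set where $|\bar z^D|=\sigma_0$.*

*Proof.* In the three cases, $\delta\,\mathsf f'(\bar z;m)$ equals, respectively,

$$
0,\qquad\max(N:m,0)N,\qquad(1-\vartheta)m^D+\vartheta(N:m)N.
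$$

These formulas are valid at any point of $\mathbb S$, so Assumption 4.2(B) holds. In the first and third cases the derivative is linear and self-adjoint, and (4.2c) means $\lambda=\mathsf f'(\bar z;\xi)$. In the second case, testing with $m\perp N$ gives $\lambda=\gamma N$, and testing with $m=\pm N$ gives the bounds on $\gamma$. These conditions clearly imply (4.2c). ∎

*Remark 4.6 (yield sets with corners).* Consider (4.1) with a general $K$, such as the Tresca set. At a point where $\bar z^D\in K$, let $\mathcal N\subset\mathbb Q_0$ be the normal cone to $K$. The directional derivative of $P_K$ at a point of $K$ is the projection onto the tangent cone [17]. Hence $\mathsf f'(\bar z;m)=\frac1\delta P_{\mathcal N}m^D$, and (4.2c) takes the form

$$
\lambda\in\mathcal N,\qquad(\xi-\delta\lambda):\eta\ge0\quad\forall\,\eta\in\mathcal N.
$$

To see this, test with $\pm I$, with tangent directions, and with elements of $\mathcal N$. The converse follows from Moreau's decomposition of $m^D$.

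*Remark 4.7 (existence).* The space $\mathcal V=H^1(0,T;L^2(\Omega;\mathbb R^n))$ embeds densely and compactly in $\mathcal U^*$. Let $J=J_0(p,u)+\frac\alpha2\|\ell\|_{\mathcal V}^2$, where $\alpha>0$ and $J_0$ is Fréchet differentiable and bounded below. By Lemma 2.3 and the direct method, (Q) has a global minimizer. Under Assumptions 4.1 and 4.2, this minimizer satisfies (4.2).

## Appendix A. Affine couplings

*Proof of Lemma 2.3.* Assumption 2.1.2 is evident. For Assumption 2.2 we follow the argument of [2, Thm. 3.7]. The second state equation expresses $u(t)$ as a continuous affine function of $(y(t),\ell(t))$. After eliminating $u$, the state system and (2.1) become

$$
\dot y=f(z),\quad z:=z_*+G_1y+G_2\ell,\qquad\text{and}\qquad\dot{\delta y}=f'(z;h),\quad h:=G_1\delta y+G_2\delta\ell.
$$

Here $z_*\in Y^*$, $G_1\in\mathcal L(Y,Y^*)$ and $G_2\in\mathcal L(U^*,Y^*)$. By the contraction principle and Gronwall's lemma, both equations are uniquely solvable in $H^1_0(0,T;Y)$ for all $\ell,\delta\ell\in\mathcal U^*$. Moreover, $\ell\mapsto y$ and, for fixed $\ell$, $\delta\ell\mapsto\delta y$ are Lipschitz continuous on $\mathcal U^*$. Also, $\delta y=0$ for $\delta\ell=0$.

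Let $y_\tau$ be the state for $\ell+\tau\delta\ell$. Gronwall's lemma gives, with a constant $c$ independent of $\tau$,

$$
\max_t\Big\|\frac{y_\tau(t)-y(t)}\tau-\delta y(t)\Big\|_Y\le c\,\Big\|\frac{f(z+\tau h)-f(z)}\tau-f'(z;h)\Big\|_{\mathcal Y}.
$$

The right-hand side tends to zero as $\tau\searrow0$, by dominated convergence with majorant $2L\|h(t)\|$. The corresponding statements for $u$ follow from its affine representation. This proves all parts of Assumption 2.2. ∎
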